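# Logistic Bandits: The Exact Price of a Local One-Pass Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-pass estimators for logistic bandits that keep a vector and a matrix and update both from the current prediction, its variance and the reward. We call such rules *local*. The confidence radius of the local rule GLB-OMD is linear in the norm bound $S$, and we ask how small the radius can be over all local rules. The answer is $(1-O(1/d))\,\eta_*\sqrt{d\log t}$, where $\eta_*=\frac S4\coth\frac S2$. Every local rule whose effective step size is below $\frac{d-3}{d-2}\eta_*$ can be driven to linear regret with probability arbitrarily close to one. A new rule, which replaces Hessian weights by absolute residuals, attains the optimal radius in $O(d^2)$ time per update. If its weights may also depend on the round number, the radius falls to $(\frac12+\varepsilon)\sqrt{d\log t}$, with no warm-up or auxiliary estimator.

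## 1 Introduction

In a logistic bandit, a learner repeatedly picks an arm $x_t\in\mathbb R^d$ and receives a binary reward with mean $\sigma(x_t^\top\theta_*)$, where $\sigma(z)=1/(1+e^{-z})$ and $\|\theta_*\|_2\le S$. Maximum likelihood gives confidence sets that depend only logarithmically on $S$ (Lee et al., 2024), but it needs the whole history. One-pass methods keep only a centre and a matrix (Faury et al., 2022; Zhang and Sugiyama, 2023).

Our starting point is GLB-OMD (Zhang et al., 2025), whose approach has since been extended to corrupted and nonstationary rewards (Kim et al., 2026; Lee and Oh, 2026). It inflates the Newton step by the factor $1+S$, and its radius is about $S\sqrt{6d\log t}$. Its authors attribute the dependence on $S$ to the one-pass requirement. However, Lee and Oh (2025) remove $S$ from the leading term in one pass, using warm-up rounds and a second estimator. This raises a question about the update itself.

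> If the step and the matrix weight can be arbitrary functions of the current prediction, its variance and the reward, what is the smallest valid confidence radius?

**Table 1.** Limit of $\beta_t^2/(d\log t)$ for the radius $\beta_t$, measured in each method's own estimate of the Fisher information.

| Method | Type | Coefficient |
|---|---|---|
| GLB-OMD (Zhang et al., 2025) | local, with projection | $6(1+S)^2+(1+S)$ |
| Lee and Oh (2025) | two estimators, warm-up | $O(1)$ |
| **Lower bound** (Theorems 1, 2) | every local rule | $\ge(1-O(1/d))\,\eta_*^2$ |
| **Local ARN** (Theorem 3) | local | $(1+\varepsilon)^5\eta_*^2$ |
| **Clocked ARN** (Theorem 3) | one estimator, uses $t$ | $(1+\varepsilon)^5/4$ |

**Our Results.** The optimal coefficient among local rules is $\eta_*^2$, up to a factor $1-O(1/d)$, for every $S>0$. For large $S$ this is about $S^2/16$, which is 96 times smaller than the coefficient of GLB-OMD. The step-size lower bound persists, up to an absolute constant, for rules that project onto the parameter ball.

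Both versions of our absolute-residual Newton (ARN) method have regret $\tilde O(d\sqrt{T/\kappa_*}+\kappa_{\mathcal X}d^2)$ for fixed $S$. Zhang et al. (2025) conjectured that a warm-up could give this dependence on $\kappa_{\mathcal X}$. In the logistic case no warm-up is needed.

**Technical Contribution.** The lower bound must defeat rules that are arbitrarily cautious while their variance is large, so it cannot exploit the initial error. We create a large error from reward noise in one coordinate and transfer it to others. We then sustain it forever, using only arms on which the learner predicts a probability near $1/2$. For the upper bound, we find weights for which these arms are exactly the worst case.

## 2 Preliminary

This section fixes the model and the class of rules. We write $\|x\|_H^2=x^\top Hx$.

### 2.1 Problem Formulation and GLB-OMD

At round $t$ the environment offers a compact subset $\mathcal X_t$ of the unit ball. The set may depend on $\theta_*$, the past and the environment's own randomness. The learner picks $x_t\in\mathcal X_t$ and observes $r_t\sim\mathrm{Bernoulli}(\sigma(x_t^\top\theta_*))$. With $x_{t,*}$ the best arm, let
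$$\mathrm{Reg}_T=\sum_{t\le T}\big(\sigma(x_{t,*}^\top\theta_*)-\sigma(x_t^\top\theta_*)\big),\qquad \frac1{\kappa_*}=\frac1T\sum_{t\le T}\sigma'(x_{t,*}^\top\theta_*),\qquad \frac1{\kappa_{\mathcal X}}=\inf_{t\le T,\,x\in\mathcal X_t}\sigma'(x^\top\theta_*).$$

An estimator starts at $\theta_1=0$ and $H_1=\lambda I$ with $\lambda>0$. We write
$$z_t=x_t^\top\theta_t,\qquad v_t=\|x_t\|^2_{H_t^{-1}},\qquad W_t=\|\theta_t-\theta_*\|_{H_t}^2.$$
A deterministic nondecreasing sequence $\beta_t$ is a *valid radius* at level $\delta$ if $\Pr[\forall t:W_t\le\beta_t^2]\ge1-\delta$ for every $\|\theta_*\|_2\le S$ and every adaptive choice of arms. The UCB policy maximizes $x^\top\theta_t+\beta_t\|x\|_{H_t^{-1}}$ over $\mathcal X_t$.

When its norm constraint is inactive, GLB-OMD with step size $\eta$ performs
$$\theta_{t+1}=\theta_t+\frac{\eta\,(r_t-\sigma(z_t))}{1+\eta\sigma'(z_t)v_t}H_t^{-1}x_t,\qquad H_{t+1}=H_t+\sigma'(x_t^\top\theta_{t+1})x_tx_t^\top.$$

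### 2.2 Local Rules

The mix-loss analysis of Zhang et al. (2025) associates a Gaussian with $(\theta_t,H_t)$. The update above changes only the marginal law of $x_t^\top\theta$ under that Gaussian. We allow essentially any update with this property.

**Definition 1.** A rule is *local* if there is a neighbourhood $\mathcal U$ of $(0,0)$ in $\mathbb R\times[0,\infty)$ such that, whenever $(z_t,v_t)\in\mathcal U$,
$$\theta_{t+1}=\theta_t+\psi_{r_t}(z_t,v_t)H_t^{-1}x_t,\qquad H_{t+1}=H_t+w_{r_t}(z_t,v_t)x_tx_t^\top.\tag{1}$$
The measurable functions $\psi_r$ and $w_r\ge0$ may depend on $d,S,\delta$, but not on $t$. We require that:

1. $\psi_r(z,v)=a(z,v)(r-\sigma(z))+O(v)$ on $\mathcal U$;
2. $a,w_0,w_1$ are continuous at $(0,0)$, and at that point $a>0$ and $w_0+w_1=\frac12$.

The *effective step size* is $\eta=a(0,0)$. A *projected local rule* must follow (1) only when, in addition, the resulting vector has norm less than $S$.

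Outside $\mathcal U$ the update is unrestricted. Condition 1 says that a correct prediction causes no drift in the limit $v\to0$. The value $\frac12$ fixes the scale of $H_t$, so that its mean increment at logit zero is the Fisher information.

**Remark 1.** GLB-OMD and the Online Newton Step (Hazan et al., 2007) are projected local rules. The extended Kalman filter, the online Laplace approximation and Gaussian moment matching are local rules with $\eta=1$.

Throughout, set
$$\phi(u)=\frac u2\coth\frac u2,\qquad \eta_*=\frac{\phi(S)}2.$$
The function $\phi$ is even and convex, with $|\phi'|\le\frac12$ and $\max\{1,|u|/2\}\le\phi(u)\le1+\min\{|u|/2,\,u^2/12\}$.

## 3 Main Results

We first bound every local rule from below and then give a matching method.

### 3.1 The Limit of Local Rules

Small step sizes cannot be repaired by any choice of weights or radius.

**Theorem 1.** *Let $d\ge4$.*

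*(a) Take any local rule with $\eta<\frac{d-3}{d-2}\eta_*$ and any $\delta'>0$. There are a parameter $\theta_*$ and an environment with at most two arms per round such that UCB with any radius sequence satisfies, with probability at least $1-\delta'$,*
$$\liminf_{t\to\infty}W_t/t>0\qquad\text{and}\qquad\liminf_{T\to\infty}\mathrm{Reg}_T/T>0.$$

*(b) There is an absolute constant $c>0$ such that the same conclusion holds, with probability at least $0.9$, for every projected local rule with $\lambda\ge1$ and $\frac12\le\eta\le cS$.*

Large step sizes, in turn, amplify noise.

**Theorem 2.** *Let $d\ge2$ and $\delta\in(0,1)$. Every valid radius of a local rule satisfies*
$$\liminf_{t\to\infty}\beta_t^2/\log t\ge(d-1)\eta^2.$$
*The same holds for GLB-OMD with any $\eta,\lambda>0$.*

Thus, for $d\ge4$ and $\delta<0.9$, every tuning of GLB-OMD with $\eta\ge\frac12$ and $\lambda\ge1$ needs radius $\Omega(S\sqrt{d\log t})$.

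### 3.2 An Optimal Method

For $|z|\le S$ define
$$\chi(z)=2\,\mathrm{sign}(z)\,\frac{\phi(S+|z|)-\phi(S)}{S+|z|}\in\big[-\tfrac12,\tfrac12\big].$$
Given $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, we use the radius
$$\beta_t^2=(1+\varepsilon)\Big[\lambda S^2+(1+\varepsilon)^2\eta^2d\log\Big(1+\frac t\lambda\Big)+\frac{512\,\eta(1+S)}{\varepsilon}\log\frac1\delta\Big].\tag{2}$$

**Algorithm 1 (ARN).** Choose one of two parameter settings.

| Version | $\eta$ | $\lambda$ | $\chi_t$ | $k_t$ |
|---|---|---|---|---|
| Local | $(1+\varepsilon)\eta_*$ | $2\eta/\varepsilon^2$ | $\chi(\bar z_t)$ | $1$ |
| Clocked | $(1+\varepsilon)/2$ | $2d/\varepsilon^2$ | $0$ | $\phi(\beta_t\sqrt{v_t})$ |

At each round $t$:

1. Select $x_t$ by UCB and observe $r_t$.
2. Let $\bar z_t$ be $z_t$ clipped to $[-S,S]$. If $\bar z_t=z_t$, set $\bar\theta_t=\theta_t$. Otherwise set $\bar\theta_t=\theta_t+(\bar z_t-z_t)H_t^{-1}x_t/v_t$.
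3. Compute $g_t=r_t-\sigma(\bar z_t)$ and $\omega_t=\frac12(|g_t|+\chi_tg_t)$.
4. Set $H_{t+1}=H_t+(\omega_t/k_t)x_tx_t^\top$ and $\theta_{t+1}=\bar\theta_t+\eta g_tH_{t+1}^{-1}x_t$.

Steps 2–4 take $O(d^2)$ time and memory. The local version satisfies Definition 1. When the prediction is correct, $\omega_t$ has conditional mean $\sigma'(x_t^\top\theta_*)$.

**Theorem 3.** *For both versions, (2) is a valid radius at level $\delta$. With probability at least $1-2\delta$, for all $T$,*
$$\mathrm{Reg}_T\lesssim\frac{\beta_T^2}{\eta}\sqrt{\frac T{\kappa_*}}+\kappa_{\mathcal X}\frac{\beta_T^4}{\eta^2},$$
*where $\lesssim$ hides an absolute constant.*

Combining Theorems 1(a), 2 and 3 and letting $\varepsilon\to0$ answers our question.

**Corollary 1.** *Let $d\ge4$, $S>0$ and $\delta\in(0,1)$. The infimum $B$ of $\liminf_t\beta_t^2/\log t$ over all local rules and their valid radii satisfies*
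$$(d-1)\Big(\frac{d-3}{d-2}\Big)^2\cdot\frac{S^2}{16}\coth^2\frac S2\ \le\ B\ \le\ d\cdot\frac{S^2}{16}\coth^2\frac S2.$$

### 3.3 More Discussions and Limitations

**Comparison with two-estimator methods.** Lee and Oh (2025) use an auxiliary estimator to localize the main one. Zhang and Guo (2022) used a two-step scheme to obtain asymptotic efficiency. Theorem 1 shows that, for large $S$, some departure from locality is necessary for either goal. Clocked ARN shows that the round number alone removes $S$ from the leading term of the radius.

**Comparison with i.i.d. designs.** Truncated Kalman-type recursions with $\eta=1$ converge on i.i.d. data (Bercu et al., 2020; de Vilmarest and Wintenberger, 2021). Our environment is adaptive, as the guarantees of Zhang et al. (2025) and Lee et al. (2024) allow.

**Limitations.**

- The lower bounds concern guarantees that hold for all $t$, and the failure in Theorem 1 may start very late. They do not constrain a horizon-tuned rule within its horizon. Indeed, clocked ARN with $\beta_t$ frozen at $\beta_T$ is local.
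- We treat only the logistic link, and the constant for projected rules is not sharp.
- The lower-order terms in (2) are not optimized. For local ARN the coefficient of $\log(1/\delta)$ is of order $S^2$, compared with $S$ for GLB-OMD.

## 4 Analysis

This section proves the two deterministic lemmas behind the threshold. The appendices complete the proofs of the theorems.

### 4.1 Where the Threshold Comes From

Let $z$ and $z_*$ be the predicted and true logits, and let $r$ have mean $p$. Write
$$q=\sigma(z),\quad p=\sigma(z_*),\quad \Delta=z-z_*,\quad g=r-q,\quad J=(q-p)\Delta\ge0.$$
To first order, an update with weight $\omega$ changes $W_t$ by $\omega\Delta^2+2\eta g\Delta$. The second term has mean $-2\eta J$. The next lemma controls the first.

**Lemma 1.** *For $\omega=\frac12(|g|+\chi g)$ with $\chi\in\mathbb R$,*
$$\Delta^2\,\mathbb E|g|=2\phi(\Delta)J,\qquad \Delta^2\,\mathbb E\omega=\big(\phi(\Delta)-\chi\Delta/2\big)J.$$
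*If $|z|,|z_*|\le S$, then $\phi(\Delta)-\chi(z)\Delta/2\le\phi(S)$.*

*Proof.* We have $\mathbb E|g|=q(1-p)+p(1-q)$ and $q-p=q(1-p)-p(1-q)$. The ratio of the two products is $e^\Delta$, so $\mathbb E|g|=(q-p)\coth(\Delta/2)$ for $\Delta\neq0$. Both identities follow.

For the inequality, take $z\ge0$ by symmetry. By convexity it suffices to check $\Delta=z\pm S$. At $\Delta=z+S$ there is equality. At $\Delta=z-S$ the claim is trivial if $z=S$, and otherwise it is equivalent to
$$\frac{\phi(S-z)}{S-z}+\frac{\phi(S+z)}{S+z}\le\frac{2S\phi(S)}{S^2-z^2}.$$
The left side equals $\sinh S/(\cosh S-\cosh z)$, and $2S\phi(S)=S^2\sinh S/(\cosh S-1)$. So the claim reads
$$\frac{\cosh S-\cosh z}{S^2-z^2}\ge\frac{\cosh S-1}{S^2},$$
which holds because $u\mapsto\cosh\sqrt u$ is convex. ∎

Hence $\eta\ge\eta_*$ makes the drift of local ARN nonpositive. With Hessian weights the same requirement forces $\eta\ge(\frac12-o(1))S$, as one sees at $z=-\log S$ and $z_*=-S$.

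### 4.2 Turning a Positive Drift into a Permanent Error

**Main Challenge.** An increase in $W_t$ need not prevent convergence, because $H_t$ also grows. We need the Euclidean error to increase while $H_t$ returns to its original shape.

**Our Solution.** We enlarge $H_t$ in one direction at a time and turn the error into each direction first. Consider the idealized dynamics of an error $e$ and a matrix $A$:
$$\dot A=uu^\top,\qquad\dot e=-\rho\,A^{-1}uu^\top e.\tag{3}$$
A *block* runs (3) for a given duration with a fixed unit vector $u$ and rate $\rho$. A *program* is a finite list of blocks. A block is *idle* if $u^\top e=0$, in which case its rate does not matter.

Lemma 4 will show that every local rule follows (3). Short arms give the rate $\eta$. Arms with predicted logit $0$ and true logit $\pm s$ give the rate $\eta/\phi(s)$.

**Lemma 2.** *Let $n\ge2$, $0<\rho_0<\rho_1\le\frac12$ and $n(1-2\rho_0)>1$. There are $\Lambda>1$, $G\ge3$ and two programs on $\mathbb R^n$ with the following properties, when started from $A=I$ and a nonzero $e$ on the first axis.*

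- *Both end at $A=\Lambda I$, and all non-idle blocks have rate $\rho_0$ or $\rho_1$.*
- *The amplifier multiplies $\|e\|_2$ by a factor in $[3,G]$.*
- *The damper multiplies $\|e\|_2$ by a factor in $[1/G,1/3]$.*

*Proof.* Put $y=A^{1/2}e$. Consider a block that adds $(L-1)A^{1/2}ff^\top A^{1/2}$ for a unit vector $f$. Solving (3) with $A^{1/2}$ frozen at its initial value, we find that it multiplies the $f$-component of $A^{1/2}e$ by $L^{-\rho}$ and fixes the orthogonal components.

A *sweep* does this for each vector of an orthonormal basis, with a common $L$ and rates $\rho^{(j)}$. It maps $A$ to $LA$ and multiplies the $j$-th component of $y$ by $L^{1/2-\rho^{(j)}}$.

A sweep can turn $y$ by $45^\circ$ in any plane containing it. Choose one basis vector $67.5^\circ$ ahead of $y$, with rate $\rho_0$. Choose the next $22.5^\circ$ behind $y$, with rate $\rho_1$. The other blocks are idle. Use the factor $L_0$ defined by
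$$L_0^{\rho_1-\rho_0}=\tan67.5^\circ/\tan22.5^\circ.$$
Afterwards $y$ is $22.5^\circ$ behind the first basis vector. Its norm has not decreased, because $\rho_0,\rho_1\le\frac12$.

The amplifier does the following for $i=1,\dots,n$, with $y$ on the $i$-th axis. One block of rate $\rho_0$ multiplies $A_{ii}$ by $L$ and $\|y\|_2^2$ by $L^{1-2\rho_0}$. If $i<n$, two sweeps then turn $y$ onto the next axis. At the end $A=\Lambda I$ with $\Lambda=LL_0^{2(n-1)}$, and $\|e\|_2^2$ has been multiplied by at least $L^{n(1-2\rho_0)}/\Lambda$. This exceeds $9$ for large $L$.

The damper is one sweep in the standard basis with factor $\Lambda$ and rate $\rho_0$. It multiplies $e$ by $\Lambda^{-\rho_0}$, which is at most $\frac13$ for large $L$. ∎

**More Technical Comparisons.** Several ingredients have precedents.

- The critical rate $\frac12$ and the ODE method go back to Ljung (1977a,b).
- Producing a large standardized error by optional stopping is classical (Anscombe, 1954).
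- Lattimore (2023) showed that adaptive designs force a $\sqrt{d\log t}$ error on least squares. Theorem 2 is a counterpart for local rules.
- The function $1/(4\phi)$ is the curvature in the variational bound of Jaakkola and Jordan (2000).
- The clipping step is from Luo et al. (2016), and the Online Newton Step already uses squared residuals as weights.

## 5 Conclusion

We determined the best time-uniform confidence radius of a local one-pass rule for logistic bandits, up to a factor $1-O(1/d)$. The factor $S$ in GLB-OMD is forced by the form of its update, and it disappears from the leading term once the weights may depend on time. The exact constant in fixed dimension, the case of oblivious environments and other link functions remain open.

## A Proof of Theorem 1

We give the main proof first, followed by the two probabilistic lemmas it uses.

### A.1 Main Proof

**Parameters.** We choose a dimension $n$, a norm $S_0$ and levels $s_0>s_1>0$, and set $\rho_i=\eta/\phi(s_i)$.

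- For (a), let $n=d-2$ and $S_0=S$. The hypothesis says that $\eta/\phi(S)<\frac{n-1}{2n}$. So levels $s_1<s_0<S$ close to $S$ satisfy the conditions of Lemma 2.
- For (b), let $n=2$, $S_0=S/2$, $\rho_0=\frac18$ and $\rho_1=\frac14$. The levels exist because $\eta\ge\frac12$, and $s_0\le16\eta$.

We use the coordinate vectors $f_0,\dots,f_{n+1}$ and set $\theta_*=S_0f_0$. Arm sets are singletons unless stated otherwise.

Update (1) and the quantities $z,v,W$ are invariant under $(\theta,x,H)\mapsto(D\theta,D^{-1}x,D^{-1}HD^{-1})$ for positive diagonal $D$. We rescale coordinate $0$ so that $\theta_*=\ell f_0$, and call the unscaled coordinates *original*. Write $e=\theta-\theta_*$ and $e'=(e_1,\dots,e_n)$.

The remaining constants are chosen in this order: an error size $E$ (see Step 5), a small $\alpha$, a large $\ell$, a small arm length $\zeta$, and a large scale $m$.

**Step 1: an invariant set for the ideal dynamics.** On coordinates $0,\dots,n$, define
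$$\mathcal N=\Big\{(e,A):\ \|A-I\|\le\alpha,\ \ |e_0|\le1,\ \ \frac E{2G}\le\|e'\|_2\le2GE\Big\}.$$
From a point of $\mathcal N$, rotate the programs of Lemma 2 so that their first axis is along $e'$. Run the amplifier if $\|e'\|_2\le E$ and the damper otherwise. Blocks that are idle in Lemma 2 get the rate $\eta$. Finish with a block along $f_0$ of duration $\Lambda-1$ and rate $\eta$, and divide $A$ by $\Lambda$.

This divides $A-I$ by $\Lambda$. If $A=I$ initially, it multiplies $e_0$ by $\Lambda^{-\eta}$ and changes $e'$ as in Lemma 2. By continuity, for small $\alpha$ the final $|e_0|$ is below $1$, and the two multipliers of $\|e'\|_2$ lie in $(2,2G)$ and $(\frac1{2G},\frac12)$. So $\mathcal N$ is mapped into a compact subset of its interior.

Moreover, there is $C_1\ge2$, depending only on $(n,\rho_0,\rho_1)$, such that on these paths and on all paths sufficiently close to them,
$$E/C_1\le\|e'\|_2\le C_1E,\qquad |u^\top e|\ge E/C_1\ \text{ in the non-idle blocks of Lemma 2}.\tag{4}$$

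**Step 2: creating an error from noise.** Apply Lemma 3 to each of the $n+2$ coordinates, in original units. For (a), take $K$ so large that the exceptional probabilities sum to at most $\delta'/2$. For (b), take $K=S/10$. They then sum to at most $8\cdot10^4c^2$, which is below $0.05$ for small $c$.

Coordinate arms keep $H$ diagonal. So the runs do not interact, and we may regard them as infinite sequences generated in advance, independently of $m$.

Let $m_1=m(1+2^{-1/\eta})/2$. Run coordinate $1$ until $H_{11}\ge m_1$, and each other coordinate $i\le n$ until $H_{ii}\ge m$. Run coordinate $n+1$ until
$$\sqrt{H_{n+1,n+1}}\,|e_{n+1}|\ge4E\sqrt{m_1}.$$
Off the exceptional event, Lemma 3 shows that these times are finite. They tend to infinity with $m$, so all errors and all relative overshoots tend to zero.

Rescale coordinate $n+1$ by the factor $R=\sqrt{H_{n+1,n+1}/m_1}$. Its original error tends to zero, so $R\to\infty$. In the new units, $H_{n+1,n+1}=m_1$ and $|e_{n+1}|\to4E$.

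**Step 3: transferring the error.** Run a soft block of Lemma 4 at scale $m_1$, with $u=(f_1+f_{n+1})/\sqrt2$, duration $2^{1/\eta}-1$ and arm length $\zeta/R$. In this plane, the ideal block maps $e$ to $e-\frac12uu^\top e$ and $A^{-1}=I$ to $I-(1-2^{-1/\eta})uu^\top$. Hence, up to an arbitrarily small error, it ends with $|e_1|=E$ and $m(H^{-1})_{11}=1$.

No later arm uses coordinate $n+1$. Let $\bar H$ be the Schur complement of $H_{n+1,n+1}$ on coordinates $0,\dots,n$, so that $\bar H^{-1}$ is the corresponding block of $H^{-1}$. These coordinates of $\theta$, together with $\bar H$, evolve by (1) on their own. Restricting $e$ to them, we have $W\ge e^\top\bar He$, and the state $(e,\bar H/m)$ now lies in $\mathcal N$.

Row $n+1$ of $H$ stays fixed and is orthogonal to every later increment of $\theta$. So coordinate $n+1$ of $\theta$ changes by at most as much as coordinate $1$. In original units it remains $O(1/R)$.

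**Step 4: sustaining the error.** At scale $m$, run the program of Step 1 using Lemma 4. The non-idle blocks of Lemma 2 are hard, with level $s_0$ or $s_1$. All other blocks are soft. Then, for $\lfloor m\rfloor$ rounds, offer the fixed pair $\{x,-x\}$ with
$$x=\zeta\Big(\frac{e'}{\|e'\|_2^2}-\frac{f_0}{2\ell}\Big).$$
These rounds move $(e,\bar H/m)$ by $O(\zeta)$ in total. Throughout them,
$$x^\top\theta=\zeta\big(\tfrac12+O(1/\ell)+O(\zeta)\big)>0,\qquad x^\top\theta_*=-\zeta/2.$$
The two arms have equal bonuses. So UCB picks $x$ and loses $\tanh(\zeta/4)$ in each of these rounds.

By Step 1 and Lemma 4, the state $(e,\bar H/(\Lambda m))$ is again in $\mathcal N$, except with probability $C/m$. Repeat at scales $\Lambda m,\Lambda^2m,\dots$. The failure probabilities sum to $O(1/m)$.

Outside these failures, cycle $k$ lasts $O(\Lambda^km)$ rounds and incurs regret $\Omega(\Lambda^km)$. By (4), it also has $W_t=\Omega(\Lambda^km)$ throughout. Both lower limits are therefore positive. Taking $m$ large gives the stated probabilities.

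**Step 5: norm constraints.** Soft arms and the pairs in Step 4 have original norm at most $1$ when $\zeta$ is small. By (4), a hard arm has original norm at most
$$\frac{s_0}{S_0}\big(1+O(1/\ell)\big)+\frac{C_1s_0}{E}.$$
In (a), this is below $1$ for large $E$ and $\ell$.

In (b), $C_1$ is absolute and we take $E=S/(4C_1)$. The bound is then $O(c)$, which is below $1$ for small $c$. The iterates have original norm at most $S/2+2K$ in Step 2, and at most $S/2+C_1E+o(1)$ afterwards. Both bounds are below $S$, so a projected local rule follows (1) throughout. ∎

### A.2 Useful Lemmas

**Lemma 3 (one coordinate).** *Fix $K>0$. Play $\zeta f_i$ repeatedly, starting with $H$ diagonal, $H_{ii}=\lambda$ and coordinate $i$ of the estimate equal to $0$. Let $e_t$ and $h_t$ be the error in that coordinate and the entry $H_{ii}$ at round $t$. For small enough $\zeta$, the following hold outside an event of probability $200\eta^2/(\lambda K^2)$:*

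1. *that coordinate stays within $K$ of the segment from $0$ to $\theta_{*,i}$;*
2. *$e_t\to0$ and $\liminf h_t/t\ge\zeta^2/5$;*
3. *if $\theta_{*,i}=0$, then $\sup_th_te_t^2=\infty$.*

*Proof.* Stop the process when claim 1 first fails. For small $\zeta$, until then $(z,v)\in\mathcal U$, the predictable factor $a_t$ lies in $[\eta/2,2\eta]$, and the weight lies in $[0,1]$ with conditional mean at least $\frac15$. With $\xi_t$ the centred reward,
$$e_{t+1}=(1-\gamma_t)e_t+\frac{\zeta a_t\xi_t}{h_t}+O\Big(\frac{\zeta^3}{h_t^2}\Big),\qquad\gamma_t\asymp\frac{\eta\zeta^2}{h_t},\quad\gamma_t\le1.\tag{5}$$
The conditional mean of $1/h_t-1/h_{t+1}$ is at least $\zeta^2/(10h_t^2)$. Hence $\mathbb E\sum_t\zeta^2/h_t^2\le10/\lambda$.

Let $N_t$ be the sum of the last two terms of (5) over rounds before $t$. Its martingale part has second moment at most $10\eta^2/\lambda$. Its remainder has expected total variation $O(\zeta/\lambda)$. So $N_t$ converges almost surely, and Doob's inequality gives
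$$\Pr\big[\sup_t|N_t|>K/2\big]\le160\eta^2/(\lambda K^2)+O(\zeta).$$

Now
$$e_{t+1}-N_{t+1}=(1-\gamma_t)(e_t-N_t)-\gamma_tN_t.$$
Thus $|e_t-\pi_te_1|\le2\sup_j|N_j|$, where $\pi_t=\prod_{j<t}(1-\gamma_j)\in[0,1]$. This proves claim 1.

If the process is never stopped, then $h_t\le\lambda+t$ gives $\sum\gamma_t=\infty$. The same recursion then gives $e_t-N_t\to-N_\infty$, that is, $e_t\to0$. The strong law for bounded martingale differences gives the bound on $h_t$.

For claim 3, we have $\xi_t=\pm\frac12$, and (5) gives
$$\zeta a_t\xi_t=h_{t+1}e_{t+1}-h_te_t+O\big(|e_t|+|e_{t+1}|+1/h_t\big).$$
If $h_te_t^2$ is bounded, summing yields $\sum_{j\le t}a_j\xi_j=O(\sqrt t)$. Set $a_j=\eta$ after stopping. By Stout (1970), a martingale $M_t$ with bounded increments and predictable variance $V_t\to\infty$ satisfies $\limsup M_t/\sqrt{2V_t\log\log V_t}=1$ almost surely. Here $V_t\asymp t$, so boundedness has probability zero. ∎

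Suppose now that $\theta_*=\ell f_0$. We implement a block at scale $m$ by arms of one of two types.

- A *soft* block, of rate $\eta$, plays $x=bu$ with $b=\zeta$.
- A *hard* block of level $s$, of rate $\eta/\phi(s)$, requires $u\perp f_0$ and $u^\top e\ne0$. With a fresh fair sign in each round, it plays
$$x=\pm b\Big(u-\frac{u^\top e}{\ell+e_0}f_0\Big),\qquad b=\frac s{u^\top e}.$$

Each round advances the time variable of (3) by $\tau=b^2/(4m)$. A block ends when its duration is reached.

**Lemma 4 (tracking).** *Fix a compact family of initial states and programs of bounded length, such that $u^\top e\ne0$ in all hard blocks of the ideal paths. Fix $\epsilon>0$. For every large $\ell$ there are $\zeta_0,C>0$ with the following property. For all $\zeta\le\zeta_0$ and $m\ge C$, with probability at least $1-C/m$, the state $(e,H/m)$ stays within $\epsilon$ of the ideal path. On this event the program lasts $O(m/\zeta^2)$ rounds.*

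*Proof.* By continuity of the flow (3), it suffices to treat one block. Write $A=H/m$ and $Y=(e,A)$, and let $F(Y)$ be the vector field in (3). Stop when $Y$ leaves a thin tube around the ideal path. In the tube, $F$ is bounded and Lipschitz, $b$ is bounded, and $v=O(b^2/m)$.

In a soft block, both logits are $O(\zeta\ell)$. Definition 1 therefore gives
$$\mathbb Ew=\tfrac14+o(1),\qquad\mathbb E\psi=-\big(\tfrac\eta4+o(1)\big)\zeta\,u^\top e+O(\zeta^2/m).$$

In a hard block, the predicted logit is exactly $0$, and the true logit is $\mp s\ell/(\ell+e_0)$. After averaging over the sign, the reward is a fair coin, so $\mathbb Ew=\frac14+o(1)$. Also,
$$\mathbb E[\psi x]=-\frac\eta2\tanh\Big(\frac s2\Big)bu+o(1)=-\frac{b^2}{4}\cdot\frac{\eta}{\phi(s)}\,uu^\top e+o(1).$$
Here $|b|$ is bounded away from zero.

In both cases the conditional moments satisfy
$$\big\|\mathbb E[Y^+-Y]-\tau F(Y)\big\|\le\epsilon'\tau,\qquad\mathbb E\|Y^+-Y\|^2\le C'\tau/m.$$
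The number $\epsilon'$ can be made arbitrarily small by choosing $\ell$ large, then $\zeta_0$ small, then $m$ large. The bounds are uniform in $\zeta\le\zeta_0$.

The increments $\tau$ are $O(1/m)$ and have bounded sum. By Doob's inequality, the accumulated martingale part stays below $\epsilon'$ except with probability $O(1/(m\epsilon'^2))$. The discrete Gronwall inequality then bounds the distance to the ideal path by $O(\epsilon'+1/m)$, up to and including the stopping time. So the tube is never left. The bound on the number of rounds follows from $\tau=b^2/(4m)$. ∎

## B Proof of Theorem 2

Take $\theta_*=0$, and fix $\epsilon\in(0,1)$ and $0<\delta'<1-\delta$. Let $T\to\infty$ and $t_0=\lceil\log^2T\rceil$. First play each coordinate for $t_0$ rounds as in Lemma 3. With probability at least $1-\delta'-o(1)$, all eigenvalues of $H$ are then of order $t_0$.

From then on, play the unit vector $x_t\perp\theta_t$ that maximizes $v_t$. Then $z_t=0$ and $v_t=O(1/t_0)$, so (1) gives
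$$W_{t+1}\ge W_t+\psi_{r_t}^2v_t=W_t+\big(\eta^2/4+o(1)\big)v_t.\tag{6}$$
Stop when the sum of $v_t$ over this phase reaches $V=4(1-\epsilon)(d-1)\log T$. We show that this happens before round $T$ with conditional probability $1-o(1)$.

The rewards are fair coins, so the weights have conditional mean $\frac14+o(1)$. Up to stopping, the martingale $\sum_t(w_{r_t}-\mathbb Ew_{r_t})v_t$ has variance $O(V/t_0)=o(1)$. Each round increases $\log\det H$ by at most $w_{r_t}v_t$. So, with probability $1-o(1)$, the total increase before stopping is at most $(1-\epsilon+o(1))(d-1)\log T$.

Suppose the phase has not stopped before round $T$. Then some $v_t$ is $O(\log T/T)$. By the Courant–Fischer theorem, $v_t$ is at least the second largest eigenvalue of $H_t^{-1}$. Hence $d-1$ eigenvalues of $H_t$ are at least $T^{1-o(1)}$, and $\log\det H$ has increased by at least $(d-1-o(1))\log T$. This contradicts the previous bound.

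By (6), with probability at least $1-\delta'-o(1)>\delta$,
$$\max_{t\le T}W_t\ge(1-\epsilon-o(1))(d-1)\eta^2\log T.$$
A valid radius must have $\beta_T^2$ at least this large. Let $\epsilon\to0$.

For GLB-OMD the weights lie in $[\sigma'(S),\frac14]$, so the eigenvalue bound after the first phase holds surely. As long as $W_t\le d\eta^2\log T$, both $\theta_t$ and its next increment are $o(1)$. The projection is therefore inactive until the desired bound has been reached. ∎

## C Proof of Theorem 3

### C.1 The Confidence Set

We drop the index $t$ and use the notation of Lemma 1 with $z=\bar z_t$. Expectations are conditional on the past and $x_t$. Let $M=\mathbb E|g|$ and $w=\omega/k$. In both versions,
$$|\Delta|\le2S,\qquad \tfrac14|g|\le\omega\le\tfrac34|g|,\qquad v\le\frac1\lambda\le\frac{\varepsilon^2}{2\eta}\le\varepsilon.$$

The clipping step is the $H_t$-projection onto a slab containing $\theta_*$, so it does not increase the error. Expanding the square gives
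$$W_{t+1}\le W_t+w\Delta^2+2\eta g\Delta+\eta^2g^2v=W_t+Z_t+(1+\varepsilon)\eta^2\omega v,\tag{7}$$
where
$$Z_t=w\Delta^2+2\eta g\Delta+\eta^2v\big(g^2-(1+\varepsilon)\omega\big).$$
We bound the moments of $Z_t$ on the event $W_t\le\beta_t^2$, on which $|\Delta|\le\beta_t\sqrt v$.

**Mean.** We have $(\phi(\Delta)-\chi\Delta/2)/k\le2\eta/(1+\varepsilon)$. For the local version this is Lemma 1. For the clocked version it follows from the definition of $k$. Hence
$$\mathbb E[w\Delta^2+2\eta g\Delta]\le-\varepsilon\eta J.$$
Direct computation gives $\mathbb E[g^2-\omega]=\frac12(p-q)(1-2q-\chi)\le|p-q|$. By Lemma 1, $(p-q)^2=JM/(2\phi(\Delta))\le JM/2$. Therefore $|p-q|\le J/\varepsilon+\varepsilon M/8$. Using $\mathbb E\omega\ge M/4$ and $\eta^2v/\varepsilon\le\varepsilon\eta/2$, we obtain
$$\mathbb EZ_t\le-\frac\varepsilon8Q,\qquad Q:=4\eta J+\eta^2vM.$$

**Second moment.** We have $|\Delta|/k\le8\eta$. For the local version this holds because $\eta\ge S/4$. For the clocked version it holds because $|\Delta|\le2\phi(\Delta)\le2k$. Thus
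$$|Z_t|\le8\eta|g\Delta|+\tfrac32\eta^2v|g|\le16\eta(1+S).$$
Since $\mathbb Eg^2\le M$ and $M\Delta^2=2\phi(\Delta)J\le2(1+S)J$,
$$\mathbb EZ_t^2\le256\eta^2(1+S)J+\tfrac92\eta^4v^2M\le64\eta(1+S)Q.$$

**Concentration.** Let $\nu=\varepsilon/(512\eta(1+S))$. Then $\nu|Z_t|\le1$, so
$$\mathbb Ee^{\nu Z_t}\le1+\nu\,\mathbb EZ_t+\nu^2\,\mathbb EZ_t^2\le1.$$
Set $Z_t=0$ from the first round with $W_t>\beta_t^2$ onwards. By Ville's inequality, with probability at least $1-\delta$, all partial sums of $Z_t$ are at most $\nu^{-1}\log(1/\delta)$.

**The remaining sum.** We use the inequality $y\le(1+y)\log(1+y)$, the bound $v^2\le\|H^{-1}x\|_2^2$, and the identities
$$\frac{\det H_{j+1}}{\det H_j}=1+w_jv_j,\qquad\operatorname{tr}H_j^{-1}-\operatorname{tr}H_{j+1}^{-1}=\frac{w_j\|H_j^{-1}x_j\|_2^2}{1+w_jv_j}.$$
Together they give
$$\sum_{j\le t}w_jv_j\le(1+\varepsilon)d\log\Big(1+\frac t\lambda\Big),\qquad\sum_{j\le t}w_jv_j^2\le\frac{(1+\varepsilon)d}\lambda.$$
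In the local version, $\omega_j=w_j$. In the clocked version, $\omega_j\le w_j(1+\beta_t^2v_j/12)$, $\eta\le1$ and $d/\lambda=\varepsilon^2/2$. So in both cases
$$(1+\varepsilon)\eta^2\sum_{j\le t}\omega_jv_j\le(1+\varepsilon)^2\eta^2d\log\Big(1+\frac t\lambda\Big)+\frac{\varepsilon}{1+\varepsilon}\beta_t^2.\tag{8}$$

We have $W_1\le\lambda S^2\le\beta_1^2$. If $W_j\le\beta_j^2$ for all $j\le t$, then summing (7) and using (8) and (2) gives $W_{t+1}\le\beta_t^2\le\beta_{t+1}^2$. Validity follows by induction. The argument did not use how the arms were chosen.

### C.2 The Regret

Let $\Gamma=\sum_{t\le T}\sigma'(x_t^\top\theta_*)v_t$. Whatever the prediction $q$ is,
$$p(1-p)\le\min\{p,1-p\}\le M\le4\,\mathbb E\omega.$$
For $Y\in[0,1]$ we have $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Apply this to $Y=\omega_tv_t$, and use Ville's inequality and (8). With probability at least $1-\delta$, for all $T$,
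$$\Gamma\le8\sum_{t\le T}\omega_tv_t+8\log\frac1\delta\lesssim\frac{\beta_T^2}{\eta^2}.$$

On the confidence event, optimism gives $0\le(x_{t,*}-x_t)^\top\theta_*\le2\beta_T\sqrt{v_t}$. Taylor's theorem with $|\sigma''|\le\frac14$ and the Cauchy–Schwarz inequality yield
$$\mathrm{Reg}_T\le2\beta_T\sqrt{\Gamma\sum_{t\le T}\sigma'(x_t^\top\theta_*)}+\tfrac12\kappa_{\mathcal X}\beta_T^2\Gamma.$$
As in Abeille et al. (2021), the bound $|\sigma'(a)-\sigma'(b)|\le|\sigma(a)-\sigma(b)|$ shows that the inner sum is at most $T/\kappa_*+\mathrm{Reg}_T$. Solving for the regret gives
$$\mathrm{Reg}_T\le4\beta_T\sqrt{\Gamma T/\kappa_*}+(4+\kappa_{\mathcal X})\beta_T^2\Gamma.$$
Substituting the bound on $\Gamma$ and using $\kappa_{\mathcal X}\ge4$ completes the proof. ∎
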